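# The price of a moving metric: exact dimension-free rates of AMSGrad for weakly convex constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric of AMSGrad only increases, and it stays within a factor $\kappa$ of its initial value. We determine what this motion costs on constrained stochastic weakly convex problems of arbitrary dimension. With constant moment parameters,
$$O\big(\epsilon^{-2-\pi/\arcsin(1/\sqrt\kappa)}\big)$$
iterations bring the gradient of the Moreau envelope below $\epsilon$, and no bounded nonincreasing step size schedule improves this exponent. It exceeds the exponent $4$ of SGD for every $\kappa>1$. Momentum closes the gap. We find the exact tradeoff, and show that $1-\beta_1\asymp T^{-1/2}$ gives complexity $O(\epsilon^{-4})$ independently of the dimension. The upper bounds hold for all bounded increasing matrix preconditioners.

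## 1 Introduction

Adaptive methods are subgradient methods whose metric changes during the run. AMSGrad [15] repairs the divergence of Adam [10] by allowing the metric only to increase. Alacaoglu, Malitsky and Cevher [2] proved that it converges on
$$\min_{x\in\mathcal X}\ \{f(x)=\mathbb E_\xi f(x;\xi)\},\tag{1}$$
where $f:\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex and $\mathcal X$ is closed and convex.

Their Lyapunov function is a Moreau envelope in the current metric, so it can jump whenever the metric moves. They bound the jumps by the trace of the final metric, which contributes a term of order $d^2/\sqrt T$. They also observe that their bound is best without momentum.

If the subgradients have bounded Euclidean norm, the rate of SGD does not involve $d$ [5]. The metric of AMSGrad then increases by at most the factor $\kappa=G/\sqrt\delta$, where $G$ bounds the subgradient entries and $\delta$ initializes the second moment. We ask: *what does a bounded monotone change of metric cost when the dimension is unrestricted?* The answer is governed by
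$$\theta=\frac2\pi\arcsin\frac1{\sqrt\kappa}\in(0,1).\tag{2}$$

**Contributions.** For the squared norm of the gradient of the Moreau envelope, we prove the following.

- With constant $\beta_1,\beta_2$, AMSGrad has the dimension-free rate $T^{-\theta/(1+\theta)}$. This is complexity $\epsilon^{-6}$ for $\kappa=2$ and $\epsilon^{-8}$ for $\kappa=4$.
- The exponent is optimal among bounded nonincreasing step size schedules, even with exact subgradients.
- With $1-\beta_1=T^{-b}$ and $0\le b\le\frac12$, the optimal exponent is $\frac{\theta+b(1-\theta)}{1+\theta}$. Thus momentum improves the rate polynomially, and it reaches the rate of SGD at $b=\frac12$.

The upper bounds use one sample per step, allow unbounded domains, and need no relation between $\beta_1$ and $\beta_2$. Table 1 compares them with earlier results.

### 1.1 Related work

Davis and Drusvyatskiy [5] introduced the Moreau envelope analysis of SGD. Mai and Johansson [13] extended it to a heavy ball method, including the regime $1-\beta_1\asymp T^{-1/2}$. Their metric is fixed, and momentum leaves the rate unchanged.

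Adaptive metrics for (1) are analyzed in [2,14]. Both papers pay for the trace of the metric, so their bounds depend on $d$ even for subgradients of bounded Euclidean norm. General variable metric theory [3,4] assumes summable relative increases in operator norm. For a bounded increasing metric, that sum can be of order $d$. The works [1,12] study Adam-type methods on general nonsmooth objectives, with Goldstein-type stationarity. We know of no earlier dimension-free rate, or matching lower bound, for AMSGrad on (1).

| | metric | $\mathcal X$ | $\beta_1$ | rate |
|---|---|---|---|---|
| [5] | fixed | closed convex | $0$ | $T^{-1/2}$ |
| [13] | fixed | closed convex | $1-\Theta(T^{-1/2})$ | $T^{-1/2}$ |
| [14] | adaptive | bounded convex | decaying | $d\,T^{-1/2}$ |
| [2] | adaptive | closed convex | constant | $(d^2+d\log T)\,T^{-1/2}$ |
| This work | adaptive | closed convex | constant | $T^{-\theta/(1+\theta)}$, exact exponent |
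| This work | adaptive | closed convex | $1-\Theta(T^{-1/2})$ | $T^{-1/2}$ |

*Table 1: Rates for the squared stationarity measure. The papers [2,14] bound subgradients in $\ell_\infty$. The other rows also use a Euclidean bound.*

Our proofs borrow several ideas. Using past iterates as comparators is familiar from last-iterate analysis [16]. Weighting those comparisons by a convolution kernel is the multiplier method of Zames and Falb [18], brought to optimization in [11]. The positivity of our multiplier rests on the argument of Helson and Szegő [9] for the angle between past and future. The corresponding constant for power weights is classical [7]. Our lower bound builds a function from a prescribed trajectory, as in [6,17], and keeps introducing new coordinates, as in [8].

> **Algorithm 1: AMSGrad [15]**
>
> **Input:** $x_1\in\mathcal X$, steps $\alpha_t>0$, $\beta_1,\beta_2\in[0,1)$, $m_0=v_0=0$, $\hat v_0=\delta\mathbf 1$ with $\delta>0$.
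>
> **For** $t=1,\dots,T$, obtain a stochastic subgradient $g_t$ at $x_t$ and set
> - $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$,
> - $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$,
> - $x_{t+1}=P_{\mathcal X}^{\hat v_t^{1/2}}(x_t-\alpha_t\hat v_t^{-1/2}m_t)$.
>
> **Output:** $x_{t^*}$, with $t^*$ uniform on $\{1,\dots,T\}$.

### 1.2 Notation

Powers, quotients, absolute values and maxima of vectors are entrywise. The norm $\|\cdot\|$ is Euclidean, $\|x\|_H^2=\langle x,Hx\rangle$, and $P^v_{\mathcal X}$ is the projection in $\|\cdot\|_{\operatorname{diag}(v)}$. We abbreviate
$$\beta=\beta_1,\qquad B=\frac1{1-\beta},\qquad \omega_j=(1-\beta)\beta^j\quad(j\ge0).$$
The $\sigma$-field $\mathcal F_t$ contains the history before $g_t$ is drawn. Positive constants $c,C$ may change from line to line and never depend on $d$.

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. In that case
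$$f(y)\ge f(x)+\langle q,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\text{for }q\in\partial f(x).\tag{3}$$

**Assumption 1.**
- $f:\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex with $\rho>0$, and $\mathcal X$ is closed and convex.
- $q_t:=\mathbb E[g_t\mid\mathcal F_t]\in\partial f(x_t)$.
- $\|g_t\|_\infty\le G$ and $\mathbb E\|g_t\|^2\le M^2$, and $\kappa:=G/\sqrt\delta>1$.
- $f(x_1)-\inf_{\mathcal X}f\le\Delta$.

**Remark 1.** The setting of [2] corresponds to $M=\sqrt d\,G$. If $\|g_t\|\le G$, one can take $M=G$. If $G\le\sqrt\delta$, the metric never moves, which is why we exclude that case.

## 2 Algorithm and preliminaries

Put $\eta_t=\alpha_t/\sqrt\delta$ and $H_t=\operatorname{diag}(\hat v_t/\delta)^{1/2}$. Algorithm 1 then satisfies
$$x_{t+1}=\operatorname*{argmin}_{y\in\mathcal X}\Big\{\langle m_t,y\rangle+\frac{\|y-x_t\|^2_{H_t}}{2\eta_t}\Big\},\qquad I=H_0\preceq H_1\preceq\dots\preceq\kappa I.\tag{4}$$
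Define $w_t=(x_t-x_{t+1})/\eta_t$ and $p_t=H_tw_t$. The optimality condition for (4), and its special case $y=x_t$, give
$$\langle m_t-p_t,\,y-x_{t+1}\rangle\ge0\quad(y\in\mathcal X),\qquad \|w_t\|^2\le\langle p_t,w_t\rangle\le\langle m_t,w_t\rangle.\tag{5}$$

**Near stationarity.** Let $\varphi$ equal $f$ on $\mathcal X$ and $+\infty$ elsewhere. Its Moreau envelope is $\varphi_{1/2\rho}(x)=\min_y\{\varphi(y)+\rho\|y-x\|^2\}$. Writing $\hat x$ for the minimizer, we measure stationarity by
$$\mathcal S(x)=\|\nabla\varphi_{1/2\rho}(x)\|=2\rho\|x-\hat x\|.$$
The minimized function is $\rho$-strongly convex, so for $x\in\mathcal X$,
$$2\rho(x-\hat x)\in\partial\varphi(\hat x),\qquad f(\hat x)\le f(x)-\tfrac32\rho\|x-\hat x\|^2.\tag{6}$$
The envelope in [2] uses the metric $H_t$. Appendix B shows that the two measures are equivalent, so our upper and lower bounds apply to both.

## 3 Convergence analysis

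### 3.1 Preliminary results

In Lemmas 1 and 2, Assumption 1 holds and $\eta_t=\eta$. We normalize $\inf_{\mathcal X}f=0$ and write $f_t=\mathbb Ef(x_t)$. For $s\le0$ we set $x_s=x_1$ and $w_s=p_s=0$. We fix a horizon $n\ge T$ and put
$$R=\Delta+\eta M^2n/B.$$
The constants in Lemmas 1–3 depend only on $\kappa$.

The first lemma is an energy estimate in the spirit of [13, Lemma 3.1]. An increase of the metric costs nothing in it.

**Lemma 1.** *If $\rho\eta\le\frac12$, then*
$$\max_{t\le n}f_t\le4R,\qquad \eta\sum_{t=1}^n\mathbb E\|w_t\|^2\le\eta\sum_{t=1}^n\mathbb E\langle m_t,w_t\rangle\le8R.$$

Next we compare each iterate with the one $\tau$ steps earlier, and with the proximal point of that earlier iterate. Define
$$A_\tau=\sum_{t=1}^n\mathbb E\langle p_t,x_{t+1-\tau}-x_{t+1}\rangle,\qquad D_\tau=\sum_{t=1}^n\mathbb E\|x_{t+1-\tau}-x_{t+1}\|^2.$$
Let $u_s=\hat x_s-x_s$ for $1\le s\le T$, let $u_s=0$ otherwise, and put $U=\sum_s\mathbb E\|u_s\|^2$.

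**Lemma 2.** *Let $\rho\eta B\le\frac12$. With $b_\tau=\tau\Delta+C\min\{\tau,B\}R$, every $\tau\ge1$ satisfies*
$$A_\tau\le b_\tau+2\rho D_\tau.\tag{7}$$
*If $B\le\tau\le n+1-T$, then also*
$$A_\tau+\sum_{t=1}^n\mathbb E\langle p_t,u_{t+1-\tau}\rangle+\frac\rho4U\le b_\tau+2\rho D_\tau+\frac{M^2n}{\rho\tau}.\tag{8}$$

We need a combination of the $A_\tau$ that is positive however the metric moves. For an integer $K\ge2$ and $r=1-1/K$, define $k_l$ by
$$|1-rz|^{-\theta}=\sum_{l\in\mathbb Z}k_lz^l\qquad(|z|=1).$$
Integrals in $z$ are over the unit circle with normalized arc length.

**Lemma 3.** *Let $H_t$ be as in (4), let $w_1,\dots,w_n$ be arbitrary, and let $p_t=H_tw_t$. With $\tilde w(z)=\sum_{t=1}^nw_tz^t$ and $\tilde p(z)=\sum_{t=1}^np_tz^t$,*
$$Q:=\sum_{s,t=1}^nk_{t-s}\langle H_{\max\{s,t\}}w_t,w_s\rangle\ge\frac cK\int\frac{\|\tilde w\|^2+\|\tilde p\|^2}{|1-rz|^{1+\theta}}.$$

The last lemma supplies the trajectory for the lower bound. Fix $\nu\in(0,\frac12)$ and $\kappa_0$ with $\sqrt{\kappa_0}\cos\pi\nu>1$, and let $N\ge1$. Let $\psi$ be the convolution of $\nu u^{\nu-1}\mathbf 1_{(0,N)}(u)$ with a fixed smooth probability density supported in $[1,2]$. Put $\Psi(u)=\int_{-\infty}^u\psi$ and
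$$Z(u)=\sqrt{\kappa_0}\,\Psi(-u)+\Psi(u),\qquad Y(u)=\sqrt{\kappa_0}\,\psi(-u)-\kappa_0\psi(u).$$
Then
$$Y=-Z'\ \text{ on }(-\infty,1],\qquad Y=-\kappa_0Z'\ \text{ on }[-1,\infty),\qquad Y=0\ \text{ on }[-1,1].\tag{9}$$
So $Z$ describes one coordinate driven by the gradient $Y$, with a metric that jumps from $1$ to $\kappa_0$. Letting successive coordinates repeat this motion gives a travelling wave of finitely supported vectors,
$$\mathbf z(\sigma)=\big(Z(\sigma-i)-Z(-i)\big)_{i\in\mathbb Z},\qquad \mathbf y(\sigma)=\big(Y(\sigma-i)\big)_{i\in\mathbb Z}.$$

**Lemma 4.** *Let $\sigma,\tau\in\mathbb R$ and $\bar\tau=\min\{|\tau|,N\}$. With constants depending only on $\nu$ and $\kappa_0$:*

*(a) $-C(1+\bar\tau^{2\nu})\le\langle\mathbf y(\sigma),\mathbf z(\sigma+\tau)-\mathbf z(\sigma)\rangle\le C-c\bar\tau^{2\nu}$.*

*(b) $\|\mathbf z'(\sigma)\|\le\|\mathbf y(\sigma)\|\le C$, $\ \|\mathbf y'(\sigma)\|_1\le C$, and $\|\mathbf z(\sigma+\tau)-\mathbf z(\sigma)\|_\infty\le C\bar\tau^\nu$.*

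*(c) $\big\|\int_\sigma^{\sigma+\tau}|\mathbf y|\big\|\le C\tau^{1/2+\nu}$ if $\tau\ge1$.*

Part (a) holds for both signs of $\tau$. Up to an additive constant, the wave therefore satisfies the subgradient inequalities of a function that is constant along it.

### 3.2 Main results

**Theorem 1.** *There are $c_0\in(0,1)$ and $C$, depending only on $\kappa$, with the following property. Let Assumption 1 hold, and let $\eta_t=\eta$ with $1/T\le\rho\eta\le c_0(1-\beta_1)$. Then Algorithm 1 satisfies*
$$\mathbb E\,\mathcal S(x_{t^*})^2\le C\Big[\frac{\Delta}{\eta T}+M^2(1-\beta_1)^{1-\theta}(\rho\eta)^\theta\Big].$$

*Proof sketch.* Take $K\asymp1/(\rho\eta)$ and sum (7) with weights $k_{\tau-1}-k_\tau$. Lemma 3 shows that the left side is positive and absorbs the terms $2\rho D_\tau$. For $K<\tau\le2K$, we move a small part of the weight from (7) to (8). This produces $U$, and Lemma 3 also absorbs the new cross term. The full proof is in Appendix A.

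The second term in this bound describes an actual error floor of the algorithm.

**Theorem 2.** *Let $\kappa=G/\sqrt\delta>1$, $\beta_2\in[0,1)$ and $\vartheta\in(\theta,1)$. There is $C=C(\kappa,\beta_2,\vartheta)$ with the following property. Let $\beta_1\in[0,1)$, $\rho,\Delta>0$, and $\alpha_1\ge\dots\ge\alpha_T>0$. Put $K=\max\{B,1/(\rho\eta_T)\}$, and let $T_0\ge1$ satisfy $\alpha_{T_0}\le2\alpha_T$ and $T_0+CK\le T$.*

*Then there is a problem satisfying Assumption 1 with $M=G$ on which Algorithm 1 has*
$$\mathcal S(x_t)^2\ge\frac1C\min\Big\{G^2(1-\beta_1)^{1-\vartheta}K^{-\vartheta},\ \frac{\Delta}{\eta_TK}\Big\}\qquad\text{for all }T_0+CK\le t\le T.$$
*In this problem $d\le CT$, the set $\mathcal X$ is a linear subspace, $f$ is $G$-Lipschitz, and the oracle is deterministic.*

For the step sizes of Theorem 1, the minimum equals $\min\{G^2(1-\beta_1)^{1-\vartheta}(\rho\eta)^\vartheta,\ \rho\Delta\}$.

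*Proof sketch.* With $\nu=(1-\vartheta)/2$, the condition $\vartheta>\theta$ is exactly $\sqrt\kappa\cos\pi\nu>1$. We let the iterates follow the wave and add coordinates that cancel the constant in Lemma 4(a). Subgradient components normal to $\mathcal X$ make $\hat v_t$ jump at the required times. The objective is a maximum of concave quadratics, one for each iterate. It vanishes at every iterate, but it is much lower at midpoints of distant iterates. This rules out near stationarity. The full proof is in Appendix A.

### 3.3 Discussion

Fix $\rho,\Delta,G,\delta,\beta_2$ and $\bar\alpha>0$, and let $M=G$. Consider the worst case of $\mathbb E\,\mathcal S(x_{t^*})^2$ under Assumption 1, over all dimensions. Let $\mathcal R(T,B)$ be its infimum over schedules $\bar\alpha\ge\alpha_1\ge\dots\ge\alpha_T>0$.

**Corollary 1.** *For every $\vartheta\in(\theta,1)$, all sufficiently large $T$, and all $1\le B\le\sqrt T$,*
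$$\frac c{\log T}\big(T^\vartheta B^{1-\vartheta}\big)^{-\frac1{1+\vartheta}}\le\mathcal R(T,B)\le C\big(T^\theta B^{1-\theta}\big)^{-\frac1{1+\theta}},$$
*where $c,C$ do not depend on $T$ or $B$. In particular, for $0\le b\le\frac12$,*
$$\mathcal R(T,T^b)=T^{-\frac{\theta+b(1-\theta)}{1+\theta}+o(1)}.$$

**Dependence on $\beta_1$.** The bound of [2] grows like $(1-\beta_1)^{-1}$. The exact dimension-free rate instead improves as $\beta_1$ increases through the range of Corollary 1. Within that range, the exponent $\frac12$ is attained only at $b=\frac12$.

**Dependence on $d$.** For fixed $\beta_1$ and the schedule $\alpha/\sqrt t$ of [2], apply Theorem 2 with $T_0=\lceil T/4\rceil$. It gives the lower bound $cT^{-\vartheta/2}$ in dimension $O(T)$. Hence any guarantee of the form $d^s\operatorname{polylog}(T)/\sqrt T$ needs $s\ge(1-\theta)/2$, even when $M=G$.

**Dependence on $\delta$.** In fixed dimension, the bound of [2] is polynomial in $1/\delta$. In unrestricted dimension and with constant momentum, $\delta$ enters the exponent. The complexity is $\epsilon^{-2-2/\theta+o(1)}$, and $2/\theta\sim\pi G^{1/2}\delta^{-1/4}$ as $\delta\to0$.

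## 4 Applications and extensions

### 4.1 Applications

**RMSprop with the maximum step.** Setting $\beta_1=0$ gives the variant of RMSprop discussed in [2]. By Corollary 1, its dimension-free complexity has exponent exactly $2+\pi/\arcsin(\kappa^{-1/2})$. It is therefore polynomially slower than SGD in the worst case, for every $\kappa>1$.

**AMSGrad with large momentum.** Substitution in Theorem 1 gives the rate of SGD, up to a factor depending on $\kappa$.

**Corollary 2.** *Let $T\ge\max\{M^2/(\rho\Delta),\ \rho\Delta/(c_0M)^2\}$. Choose $\eta=\sqrt{\Delta/(\rho M^2T)}$ and $1-\beta_1=\rho\eta/c_0$. Then, for every $\beta_2\in[0,1)$,*
$$\mathbb E\,\mathcal S(x_{t^*})^2\le C(\kappa)\,M\sqrt{\rho\Delta/T}.$$

Under the entrywise bound of [2] alone, this is $O(\sqrt{d/T})$, with no logarithm and no bound on the domain.

### 4.2 An extension: arbitrary increasing preconditioners

The upper bound uses neither the diagonal form of $H_t$ nor the rule that produces it.

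**Theorem 3.** *Theorem 1 and Corollary 2 hold, without the bound on $\|g_t\|_\infty$, for every iteration (4) with symmetric $\mathcal F_{t+1}$-measurable matrices $H_t$. In this class the exponent $\theta$ cannot be increased, even for $\mathcal X=\mathbb R^d$ and diagonal metrics fixed in advance.*

For AMSGrad itself, our lower bound uses a linear constraint to control $\hat v_t$. Whether the same exponent occurs without constraints remains open. So does the endpoint $\vartheta=\theta$ in Theorem 2.

## Appendix A. Proofs

### A.1 The upper bound

The second moment bound makes all expectations below finite. Indeed, (5) gives $\|w_t\|\le\|m_t\|$, (3) gives $0\le f(x_t)\le f(x_1)+\langle q_t,x_t-x_1\rangle+\frac\rho2\|x_t-x_1\|^2$, and (6) bounds $\|u_t\|^2$ by a multiple of $f(x_t)$.

**Proof of Lemma 1.** Apply (5) at time $t$ with $y=x_t$, and at time $t-1$ with $y=x_{t+1}$. This gives the first inequality in
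$$\langle m_t-m_{t-1},w_t\rangle\ge\langle p_t-p_{t-1},w_t\rangle\ge\tfrac12\|w_t\|^2_{H_t}-\tfrac12\|w_{t-1}\|^2_{H_{t-1}}+\tfrac12\|w_t-w_{t-1}\|^2.$$
The second follows by polarizing $\langle H_{t-1}w_{t-1},w_t\rangle$ and using $I\preceq H_{t-1}\preceq H_t$. Since $g_t=m_t+(B-1)(m_t-m_{t-1})$,
$$\sum_{t\le n}\langle g_t,w_t\rangle\ge\sum_{t\le n}\langle m_t,w_t\rangle+\frac{B-1}2\sum_{t\le n}\|w_t-w_{t-1}\|^2.$$
On the other hand, (3) and Young's inequality give
$$\mathbb E\langle g_t,w_{t-1}\rangle\le\frac{f_{t-1}-f_t}\eta+\frac14\mathbb E\|w_{t-1}\|^2,\qquad \langle g_t,w_t-w_{t-1}\rangle\le\frac B{16}\|w_t-w_{t-1}\|^2+\frac4B\|g_t\|^2.$$
Now use $\frac B{16}\le\frac{B-1}2+\frac1{16}$, the bound $\sum\|w_t-w_{t-1}\|^2\le4\sum\|w_t\|^2$, and (5). We obtain
$$f_n+\frac\eta2\sum_{t\le n}\mathbb E\langle m_t,w_t\rangle\le\Delta+\frac{4\eta M^2n}B\le4R.$$
The same argument applies to every smaller horizon. ∎

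**Proof of Lemma 2.** Fix $t$, and put $s=t+1-\tau$ and $y=x_s+u_s\in\mathcal X$. By (5) and $m_t=\sum_{j=1}^t\omega_{t-j}g_j$,
$$\langle p_t,y-x_{t+1}\rangle\le\sum_{j=1}^t\omega_{t-j}\Big[\langle g_j,x_j-x_{t+1}\rangle+\langle g_j-q_j,y-x_j\rangle+\langle q_j,y-x_j\rangle\Big].\tag{10}$$
We take expectations and sum each of the three terms over $t\le n$.

*First term.* Substituting $x_j-x_{t+1}=\eta\sum_{i=j}^tw_i$ turns it into $\eta\sum_{i=1}^t\beta^{t-i}\langle m_i,w_i\rangle$. These summands are nonnegative, so Lemma 1 bounds the total by $8BR$.

*Second term.* Let $\zeta_t=\sum_{j=1}^t\omega_{t-j}(g_j-q_j)$, with $\zeta_t=0$ for $t\le0$. Then $\mathbb E\|\zeta_t\|^2\le M^2/B$, and $\mathbb E[\zeta_t\mid\mathcal F_{i+1}]=\beta^{t-i}\zeta_i$ for $0\le i\le t$. Since $x_j$ is $\mathcal F_j$-measurable, the expected term equals
$$\mathbb E\langle\zeta_t,y-x_1\rangle=\beta^\tau\,\mathbb E\langle\zeta_{s-1},u_s\rangle-\eta\sum_{1\le i<s}\beta^{t-i}\,\mathbb E\langle\zeta_i,w_i\rangle.$$
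The last sum contributes in total at most $\frac{\eta B}2\sum_{i=1}^n(M^2/B+\mathbb E\|w_i\|^2)\le CBR$. Since $\tau\beta^\tau\le B$, we also have
$$\beta^\tau\,\mathbb E\langle\zeta_{s-1},u_s\rangle\le\frac\rho4\mathbb E\|u_s\|^2+\frac{M^2}{\rho\tau}.\tag{11}$$

*Third term.* Apply (3), and split $y-x_j=u_s+(x_s-x_{t+1})+(x_{t+1}-x_j)$. Using $f(y)\ge0$, $\sum_j\omega_j\le1$ and (6), we bound this term by
$$f(x_s)-\sum_{j=1}^t\omega_{t-j}f(x_j)-\frac\rho2\|u_s\|^2+2\rho\|x_s-x_{t+1}\|^2+2\rho\sum_{j=1}^t\omega_{t-j}\|x_j-x_{t+1}\|^2.$$
The function values contribute at most $\tau\Delta+\sum_{j=1}^n\beta^{n+1-j}f_j\le\tau\Delta+4BR$. Lemma 1 gives $D_l\le8\eta l^2R$, and $\sum_{l\ge1}\omega_{l-1}l^2\le2B^2$. So the last sum contributes at most $32\rho\eta B^2R\le16BR$.

If $\tau\le n+1-T$, the index $s$ takes every value in $\{1,\dots,T\}$. Adding the three bounds proves (8).

Repeating the argument with all $u_s$ replaced by zero removes (11) and proves (7) for $\tau\ge B$. For $\tau<B$, the Cauchy–Schwarz inequality gives $A_\tau\le\kappa\eta\tau\sum_t\mathbb E\|w_t\|^2\le8\kappa\tau R$. ∎

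**Proof of Lemma 3.** We first reduce to metrics with a single jump. Put
$$E_j=\frac{H_j-H_{j-1}}{\kappa-1}\quad(1\le j\le n),\qquad E_{n+1}=\frac{\kappa I-H_n}{\kappa-1}.$$
These matrices are positive semidefinite, they sum to $I$, and $H_t=\kappa\sum_{j\le t}E_j+\sum_{j>t}E_j$. Define
$$a_j^-(z)=\sum_{t<j}E_j^{1/2}w_tz^t,\qquad a_j^+(z)=\sum_{t\ge j}E_j^{1/2}w_tz^t.$$
With the Hermitian inner product, linear in its first argument,
$$Q=\sum_j\int|1-rz|^{-\theta}\Big(\|a_j^-\|^2+\kappa\|a_j^+\|^2+2\kappa\operatorname{Re}\langle a_j^+,a_j^-\rangle\Big).\tag{12}$$

On the circle, $\langle a_j^+,a_j^-\rangle$ contains only positive powers of $z$. Its integral against the analytic function $(1-rz)^{-\theta}$ therefore vanishes. Put
$$\chi=\arg(1-rz)\in(-\tfrac\pi2,\tfrac\pi2),\qquad \mu=\cos\tfrac{\pi\theta}2=\sqrt{1-1/\kappa}.$$
It follows that multiplying $\langle a_j^+,a_j^-\rangle$ by $1-\mu e^{-i\theta\chi}$ does not change (12). Since $\kappa(1-\mu^2)=1$,
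$$\kappa\,|1-\mu e^{-i\theta\chi}|^2=1-2\kappa\mu(\cos\theta\chi-\mu).$$
Use $\sqrt{1-2x}\le1-x$ and $2\sqrt\kappa\,\|a_j^-\|\|a_j^+\|\le\|a_j^-\|^2+\kappa\|a_j^+\|^2$ to get
$$Q\ge\kappa\mu\sum_j\int|1-rz|^{-\theta}(\cos\theta\chi-\mu)\big(\|a_j^-\|^2+\kappa\|a_j^+\|^2\big).$$
Concavity of the cosine and $\operatorname{Re}(1-rz)\ge1/K$ give
$$\cos\theta\chi-\mu\ge(1-\mu)\Big(1-\frac{2|\chi|}\pi\Big)\ge\frac2\pi(1-\mu)\cos\chi\ge\frac c{K|1-rz|}.$$

Finally, $\tilde w=\sum_jE_j^{1/2}(a_j^-+a_j^+)$ and $\tilde p=\sum_jE_j^{1/2}(a_j^-+\kappa a_j^+)$. Because $\sum_jE_j=I$, any vectors $y_j$ satisfy $\|\sum_jE_j^{1/2}y_j\|^2\le\sum_j\|y_j\|^2$. Hence $\|\tilde w\|^2+\|\tilde p\|^2\le C\sum_j(\|a_j^-\|^2+\kappa\|a_j^+\|^2)$, and the lemma follows. ∎

**Proof of Theorem 1.** Let $K=\lfloor3c_0/(\rho\eta)\rfloor$, where $c_0\le\frac13$ is chosen below. Then $2B\le K\le T$ and $\rho\eta B\le\frac13$. For the analysis, continue the iteration up to $n=T+2K\le3T$.

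*The kernel.* The Taylor coefficients of $(1-rz)^{-\theta/2}$ are
$$\gamma_j=r^j\prod_{i=1}^j\Big(1-\frac{1-\theta/2}i\Big)\asymp r^j(j+1)^{\theta/2-1},$$
and $k_l=\sum_j\gamma_j\gamma_{j+l}$ for $l\ge0$. As $0<\theta<1$, this gives
$$k_{l+1}\le rk_l,\qquad k_l\le Cr^l(l+1)^{\theta-1},\qquad k_l\ge cK^{\theta-1}\ \text{ if }l\le2K.\tag{13}$$
The last bound uses only the terms $j<K$. The weights $h_\tau=k_{\tau-1}-k_\tau$ are thus positive, and $h_\tau\ge cK^{\theta-2}$ for $\tau\le2K$. Summation by parts gives
$$\sum_{\tau\ge1}h_\tau b_\tau\le\Delta\sum_{l\ge0}k_l+CR\sum_{0\le l<B}k_l\le C\big(K^\theta\Delta+\eta M^2TB^{\theta-1}\big).\tag{14}$$

*The positive term.* Put
$$J=\frac1K\,\mathbb E\int\frac{\|\tilde w\|^2+\|\tilde p\|^2}{|1-rz|^{1+\theta}}.$$
Since $\sum_\tau h_\tau(x_{t+1-\tau}-x_{t+1})=\eta\sum_{l\ge0}k_lw_{t-l}$, Lemma 3 gives a constant $c_1=c_1(\kappa)$ with
$$\sum_\tau h_\tau A_\tau=\frac\eta2\,\mathbb E\Big[Q+k_0\sum_t\langle p_t,w_t\rangle\Big]\ge c_1\eta J.\tag{15}$$

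*The curvature term.* Let $\Lambda=2/|1-z|\ge1$. Then $|1+z+\dots+z^{\tau-1}|\le\min\{\tau,\Lambda\}$ and $\min\{K,\Lambda\}\le3/|1-rz|$. By (13),
$$\sum_\tau h_\tau\min\{\tau,\Lambda\}^2\le\sum_{0\le l<\Lambda}(2l+1)k_l\le C\min\{K,\Lambda\}^{1+\theta}.$$
Parseval's identity now gives $\sum_\tau h_\tau D_\tau\le C\eta^2KJ$. Since $\rho\eta K\le3c_0$, we can fix $c_0$ so that
$$2\rho\sum_\tau h_\tau D_\tau\le\tfrac12c_1\eta J.\tag{16}$$
From now on $K\asymp1/(\rho\eta)$.

*Combining the estimates.* Let $\lambda=\varepsilon K^{\theta-2}$, with $\varepsilon$ small enough that $\lambda\le h_\tau$ for $\tau\le2K$. For $K<\tau\le2K$, take (8) with weight $\lambda$ and (7) with weight $h_\tau-\lambda$. For all other $\tau$, take (7) with weight $h_\tau$.

The last terms of (8) add up to at most $\lambda M^2n/\rho\le C\eta M^2TB^{\theta-1}$. With $\bar p_s=\sum_{l=K}^{2K-1}p_{s+l}$, the estimates (14)–(16) yield
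$$\frac{c_1}2\eta J+\frac{\lambda K\rho}4U\le C\big(K^\theta\Delta+\eta M^2TB^{\theta-1}\big)-\lambda\sum_{s=1}^T\mathbb E\langle\bar p_s,u_s\rangle.$$
By Parseval's identity,
$$\sum_{s=1}^T\mathbb E\|\bar p_s\|^2\le\mathbb E\int\min\{K,\Lambda\}^2\|\tilde p\|^2\le CK^{2-\theta}J.$$
Young's inequality therefore bounds the cross term by
$$\frac{\lambda K\rho}8U+\frac{2\lambda}{K\rho}\,CK^{2-\theta}J\le\frac{\lambda K\rho}8U+C\varepsilon\eta J.$$
Fix $\varepsilon$ so that $C\varepsilon\le c_1/2$. Then $K^{\theta-1}\rho U\le C(K^\theta\Delta+\eta M^2TB^{\theta-1})$. The theorem follows from $\mathbb E\,\mathcal S(x_{t^*})^2=4\rho^2U/T$ and $K\asymp1/(\rho\eta)$. ∎

### A.2 The lower bound

**Proof of Lemma 4.** The function $\psi$ is supported in $[1,N+2]$, where $0\le\psi(u)\le Cu^{\nu-1}$. Its derivative is bounded by $C$ everywhere, and by $Cu^{\nu-2}$ for $3\le u\le N+1$. Also $|\Psi(u+\tau)-\Psi(u)|\le\bar\tau^\nu$ and $|Z'|\le|Y|$. Since $\nu<\frac12$, these facts give (b).

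For (c), each of the $O(\tau)$ coordinates with $|i-\sigma|\le2\tau$ is at most $C\tau^\nu$. Every other coordinate is at most $C\tau|i-\sigma|^{\nu-1}$. The squares sum to at most $C\tau^{1+2\nu}$.

The inner product in (a) equals $\sum_iF(\sigma-i)$, where $F(u)=Y(u)(Z(u+\tau)-Z(u))$. It differs from $\int F$ by at most
$$\int|F'|\le C\bar\tau^\nu\|Y'\|_{L^1}+2\|Y\|_{L^2}\|Z'\|_{L^2}\le C(1+\bar\tau^\nu).\tag{17}$$
Let $I_-$ and $I_+$ be the integrals of $\psi(u)\psi(v)$ over $\{|u-v|\le|\tau|\}$ and $\{u+v\le|\tau|\}$, respectively. Write $Z(u+\tau)-Z(u)=\int_u^{u+\tau}Z'(v)\,dv$ and split by the signs of $u$ and $v$. This gives
$$\int F=\begin{cases}-\kappa_0I_-+\sqrt{\kappa_0}\,I_+,&\tau\ge0,\\ \kappa_0I_--\kappa_0^{3/2}I_+,&\tau<0.\end{cases}\tag{18}$$

For the density $\nu u^{\nu-1}$ on all of $(0,\infty)$, the two integrals would be $a_-|\tau|^{2\nu}$ and $a_+|\tau|^{2\nu}$, where
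$$a_-=\nu\,\mathrm{Beta}(\nu,1-2\nu),\qquad a_+=\tfrac\nu2\,\mathrm{Beta}(\nu,\nu).$$
The reflection formula gives $a_+/a_-=\sin(2\pi\nu)/(2\sin\pi\nu)=\cos\pi\nu$. Our density is truncated at $N$, and the convolution shifts each variable by an amount in $[1,2]$. Hence
$$a_+(\bar\tau-4)_+^{2\nu}\le I_+\le I_-\le a_-(\bar\tau+1)^{2\nu}.$$
Since $\kappa_0>1$ and $\sqrt{\kappa_0}\,a_+>a_-$, both expressions in (18) lie between $-C(1+\bar\tau^{2\nu})$ and $C-c\bar\tau^{2\nu}$. Young's inequality absorbs the error (17). ∎

The next lemma makes AMSGrad produce the jumps of the metric that the wave requires.

**Lemma 5.** *Let $\delta=1$, $1<\kappa_0<\bar\kappa$ and $\beta_2\in[0,1)$. There are $\varepsilon_0>0$ and integers $\ell,L$, depending only on these parameters, with the following property.*

*Let $g_1,\dots,g_n\in\mathbb R^{d'}$ have norm at most $\varepsilon_0$, and let $m_t=\sum_{j=1}^t\omega_{t-j}g_j$. To some coordinates $i$, assign pairwise disjoint intervals $\mathcal I_i$ of $L$ consecutive times during which $m_{t,i}=0$. Put $h_{t,i}=\kappa_0$ after $\mathcal I_i$ and $h_{t,i}=1$ otherwise. Let $x_{t+1}=x_t-\alpha_tm_t/h_t$.*

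*Then there are a linear isometry $\iota:\mathbb R^{d'}\to\mathbb R^{\ell d'}$ with range $\mathcal X$, and vectors $\tilde g_t\in\iota g_t+\mathcal X^\perp$ of norm at most $\bar\kappa$, such that Algorithm 1 on $\mathcal X$, started at $\iota x_1$ with inputs $\tilde g_t$, produces the iterates $\iota x_t$.*

*Proof.* Let $\kappa_1=(\kappa_0+\bar\kappa)/2$, and choose $L_0$ with $(1-\beta_2^{L_0})\kappa_1^2\ge\kappa_0^2$. Put $L=\ell L_0$ and $(\iota x)_{ij}=x_i/\sqrt\ell$ for $1\le j\le\ell$. Outside the assigned intervals, let $\tilde g_t=\iota g_t$.

Split $\mathcal I_i$ into $\ell$ runs of $L_0$ steps. In the $j$-th run, let
$$\tilde g_t=\iota g_t+a_t\Big(e_{ij}-\frac1{\ell-1}\sum_{j'\ne j}e_{ij'}\Big).$$
Choose $a_t$ so that $\tilde g_{t,ij}$ is the largest number in $[0,\kappa_1]$ for which $v_{t,ij}\le\kappa_0^2$. Then $|a_t|\le\kappa_1+\varepsilon_0$. For large $\ell$ and small $\varepsilon_0$, all other entries have modulus at most $1$, and $\|\tilde g_t\|\le\bar\kappa$.

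By induction, $v_{t,ij}$ is at most $1$ before its run and at most $\kappa_0^2$ at all times. By the choice of $L_0$, it reaches $\kappa_0^2$ during its run. So on group $i$, the entries of $\hat v_t^{1/2}$ equal $1$ before $\mathcal I_i$ and $\kappa_0$ after it.

In (4), the component of the momentum normal to $\mathcal X$ has no effect, and the minimization separates over groups. The reduced coordinate $i$ moves by $-\alpha_tm_{t,i}$ divided by the group average of $\hat v_t^{1/2}$. During $\mathcal I_i$ this displacement is zero, whatever the average is. ∎

**Proof of Theorem 2.**

*Normalization.* Replace $f(x)$ by $f(\alpha_Tx)/(\alpha_T\sqrt\delta)$. This reduces the claim to the case $\delta=1$, $G=\kappa$, $\alpha_T=1$, and leaves $K$ unchanged. Set $\alpha_t=1$ for $t>T$. Then $\alpha_t\ge1$ for all $t$, and $\alpha_t\le2$ for $t\ge T_0$.

Let $\nu=(1-\vartheta)/2$, so that $\cos\pi\nu>\kappa^{-1/2}$. Choose $\kappa_0<\bar\kappa<\kappa$ with $\sqrt{\kappa_0}\cos\pi\nu>1$, and take $\varepsilon_0,\ell,L$ from Lemma 5. Put
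$$N=\frac{N_0K}B,\qquad P=2(L+1)B,\qquad W=\lfloor B\rfloor,$$
$$T_1=T_0+W+L\lceil N+3\rceil,\qquad n=T+\lceil4NP\rceil.$$
The constant $N_0\ge1$ and an amplitude $\gamma>0$ are chosen at the end. Until then, $c$ and $C$ depend only on $\kappa,\beta_2,\vartheta$. We construct $x_t=(x_t^{\rm w},x_t^{\rm a})$ and $g_t=(g_t^{\rm w},g_t^{\rm a})$ in two orthogonal blocks.

*The wave block.* Let $\lambda_t=0$ for $t<T_1$, and $\lambda_t=1-\beta^{t-T_1+1}$ for $t\ge T_1$. Define a clock by $\sigma_1=0$ and $\sigma_{t+1}=\sigma_t+\alpha_t\lambda_t/P$. Set
$$x_t^{\rm w}=\gamma\sqrt P\,\mathbf z(\sigma_t),\qquad m_t^{\rm w}=\frac{\gamma\sqrt P}{\alpha_t}\int_{\sigma_t}^{\sigma_{t+1}}\mathbf y,\qquad g_t^{\rm w}=B(m_t^{\rm w}-\beta m_{t-1}^{\rm w}),$$
with $m_0^{\rm w}=0$. Up to time $n$, only coordinates $-N-2\le i\le\sigma_{n+1}+N+2$ are used. We discard the others.

To the coordinates $i\le0$, assign disjoint intervals $\mathcal I_i\subset[T_0,T_1)$. To each $i\ge1$, assign $L$ consecutive times with $[\sigma_t,\sigma_{t+1}]\subset[i,i+1]$. These exist because the clock increments are at most $2/P\le1/(L+1)$. By (9), $m^{\rm w}_{t,i}=0$ on $\mathcal I_i$, and this block obeys the recursion of Lemma 5.

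For $t\ge T_1$, let $\bar{\mathbf y}_t$ be the mean of $\mathbf y$ on $[\sigma_t,\sigma_{t+1}]$, and put $\bar{\mathbf y}_{T_1-1}=\mathbf y(0)$. From $\lambda_t-\beta\lambda_{t-1}=1/B$ and Lemma 4(b),
$$g_t^{\rm w}=\frac\gamma{\sqrt P}\big[\bar{\mathbf y}_t+B\beta\lambda_{t-1}(\bar{\mathbf y}_t-\bar{\mathbf y}_{t-1})\big]=\frac\gamma{\sqrt P}\big[\mathbf y(\sigma_t)+\xi_t\big],\qquad\|\xi_t\|_1\le C.$$
Put $\tau_{st}=\min\{|\sigma_s-\sigma_t|,N\}$. The vector $\xi_t$ contributes at most $C\gamma^2\tau_{st}^\nu$ in modulus to the inner product below. So Lemma 4(a) gives, for $t\ge T_1$ and every $s$,
$$-C\gamma^2(1+\tau_{st}^{2\nu})\le\langle g_t^{\rm w},x_s^{\rm w}-x_t^{\rm w}\rangle\le\gamma^2(C-c\tau_{st}^{2\nu}).\tag{19}$$
By Lemma 4(b), the same inner product is at most $C\gamma^2|\sigma_s-\sigma_t|$. Hence
$$\langle g_t^{\rm w},x_s^{\rm w}-x_t^{\rm w}\rangle\le C\gamma^2\min\{1,|s-t|/B\}.\tag{20}$$
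For $t<T_1$ we have $g_t^{\rm w}=0$.

*The auxiliary block.* This block is $\mathbb R^n$ with the identity metric. Let $x_1^{\rm a}=0$ and $g_t^{\rm a}=a(e_t-\frac12e_{t-W})$, where $a>0$ and $e_j=0$ for $j\le0$. Its iterates are
$$x_s^{\rm a}=-a\sum_{j\ge1}\big(\Phi_j(s)-\tfrac12\Phi_{j+W}(s)\big)e_j,\qquad\Phi_j(s)=\sum_{l=j}^{s-1}\alpha_l\omega_{l-j}.$$
They are pairwise distinct, because coordinate $t$ first becomes nonzero at time $t+1$.

Let $s>t$. Since the steps are nonincreasing, $\Phi_{t+W}(s)\le\Phi_t(s)$. Therefore
$$\frac{\langle g_t^{\rm a},x_s^{\rm a}-x_t^{\rm a}\rangle}{a^2}=-\Phi_t(s)+\tfrac12\Phi_{t+W}(s)+\tfrac12\mathbf 1_{t>W}\big(\beta^W-\tfrac12\big)\Phi_t(s)\le-\tfrac14\big(1-\beta^{s-t}\big).$$
Let $s<t$. The inner product is zero if $t\le W$. Otherwise
$$\langle g_t^{\rm a},x_s^{\rm a}-x_t^{\rm a}\rangle=-\tfrac12a^2\big(\Phi_{t-W}(t)-\Phi_{t-W}(s)\big).\tag{21}$$
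This difference has $\min\{t-s,W\}$ terms, each at least $\omega_{W-1}\ge1/(eB)$.

In all cases the inner product is nonpositive. For $t>W$ it is at most $-\frac1{12}a^2\min\{1,|s-t|/B\}$. Take $a$ to be a sufficiently large constant multiple of $\gamma$. Then (20) gives
$$\langle g_t,x_s-x_t\rangle\le0\qquad\text{for all }s,t\le n.\tag{22}$$

We also need a bound on displacements. For $T_0\le t\le s$, the numbers $\Phi_j(s)-\Phi_j(t)$ lie in $[0,2]$, and their sum over $j$ is at most $2(s-t)$. Hence
$$\|x_s^{\rm a}-x_t^{\rm a}\|+\Big\|\sum_{j=t}^{s-1}g_j^{\rm a}\Big\|\le C\gamma\sqrt{s-t}.\tag{23}$$

*The objective.* Put
$$\rho_0=\frac1{NP}\le\frac1K\le\rho,\qquad\Gamma=\gamma^2N^{2\nu},\qquad r_0=\sqrt{\Gamma/\rho_0}.$$
Since $\|g_t\|\le C\gamma$, Lemma 5 applies whenever $\gamma\le\gamma_0$, for a small constant $\gamma_0$. Define
$$f(x)=\max\Big\{-\Gamma,\ \max_{s\le n}\Big[\langle\tilde g_s,x-\iota x_s\rangle-\frac{\rho_0}2\|x-\iota x_s\|^2\Big]\Big\}.$$
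This function is $\rho_0$-weakly convex. Wherever a quadratic piece is active, its squared gradient norm is at most $\bar\kappa^2+2\rho_0\Gamma\le\bar\kappa^2+2\gamma^2$. After decreasing $\gamma_0$, the function is $\kappa$-Lipschitz.

By (22), $f(\iota x_t)=0$ and $\tilde g_t\in\partial f(\iota x_t)$. Let the oracle return $\tilde g_t$ at $\iota x_t$, and any subgradient elsewhere. Then Algorithm 1 follows our trajectory. From now on we identify $\mathcal X$ with the reduced space. There $f$ is given by the same formula with $g_s$ and $x_s$.

*Two later times.* Let $0<\varepsilon_2<\varepsilon_1<1$ be constants, and assume $\varepsilon_2N\ge1$. Fix $t\le T$ with $\sigma_t\ge3N+5$. Then $t\ge T_1+B$, so all later clock increments lie in $[\frac1{2P},\frac2P]$.

For $j=1,2$, let $t_j$ be the first time with $\sigma_{t_j}\ge\sigma_t+\varepsilon_jN$. Then $\sigma_{t_j}-\sigma_t\le2\varepsilon_jN$ and $\frac12\varepsilon_jNP\le t_j-t\le4\varepsilon_jNP$. In particular $t_j\le n$. Lemma 4(c), the bound $|Z'|\le|Y|$, and (23) give
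$$\|x_s-x_t\|\le C\varepsilon_j^{1/2+\nu}r_0\qquad(t\le s\le t_j).\tag{24}$$

*A point with a low value.* Let $\bar x=(x_t+x_{t_1})/2$. For $s\ge T_1$, one of $\sigma_t,\sigma_{t_1}$ is at distance at least $\varepsilon_1N/2$ from $\sigma_s$. By (19) and (22), piece $s$ is at most $-c\varepsilon_1^{2\nu}\Gamma$ at $\bar x$, provided $\varepsilon_1N$ exceeds a constant.

For $s<T_1$ we have $x_s^{\rm w}=0$. Every wave coordinate of $\bar x$ with index in $[N+2,2N+3]$ equals $-\gamma\sqrt P(\sqrt{\kappa_0}-1)N^\nu$. Thus $\|\bar x-x_s\|^2\ge cr_0^2$, and by (22) piece $s$ is at most $-c\Gamma$ at $\bar x$. Altogether,
$$f(\bar x)\le-c\varepsilon_1^{2\nu}\Gamma.\tag{25}$$

*Values close to $x_t$.* Let $\bar g$ be the mean of $g_s$ over $t\le s<t_2$. On this range,
$$\sum g_s^{\rm w}=\sum m_s^{\rm w}+(B-1)(m^{\rm w}_{t_2-1}-m^{\rm w}_{t-1}).$$
Lemma 4(b,c) and (23) give $\|\sum g_s\|\le C\varepsilon_2^{1/2+\nu}r_0$. Hence $\|\bar g\|\le C\varepsilon_2^{\nu-1/2}\rho_0r_0$.

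On the same range, (19) and (21) give $\langle g_s,x_t-x_s\rangle\ge-C\varepsilon_2^{2\nu}\Gamma$. We bound $f$ below by the mean of these pieces and use (24). For $\|x-x_t\|\le\varepsilon_2r_0$, this yields
$$f(x)\ge-C\big(\varepsilon_2^{1/2+\nu}+\varepsilon_2^{2\nu}+\varepsilon_2^2+\varepsilon_2^{1+2\nu}\big)\Gamma\ge-C\varepsilon_2^{2\nu}\Gamma.\tag{26}$$

*Conclusion.* Suppose that $\mathcal S(x_t)\le\varepsilon_2\rho_0r_0$. Since $\rho\ge\rho_0$, we have $\|\hat x_t-x_t\|\le\varepsilon_2r_0$. By (6), $\varphi$ has a subgradient of norm at most $\varepsilon_2\rho_0r_0$ at $\hat x_t$. Weak convexity with constant $\rho_0$, together with (24) and (26), gives
$$f(\bar x)\ge f(\hat x_t)-\varepsilon_2\rho_0r_0\|\bar x-\hat x_t\|-\frac{\rho_0}2\|\bar x-\hat x_t\|^2\ge-C\big(\varepsilon_2^{2\nu}+\varepsilon_1^{1+2\nu}\big)\Gamma.$$
Choose $\varepsilon_1$ small, then $\varepsilon_2$ smaller, and then $N_0$ large. The last inequality now contradicts (25). Hence $\mathcal S(x_t)^2\ge\varepsilon_2^2\rho_0\Gamma$.

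Finally, take $\gamma^2=\min\{\gamma_0^2,\Delta N^{-2\nu}\}$. Then $f(x_1)-\inf f\le\Gamma\le\Delta$. Since $NP\asymp K$,
$$\mathcal S(x_t)^2\ge\frac cK\min\big\{(K/B)^{1-\vartheta},\Delta\big\}.$$
The condition $\sigma_t\ge3N+5$ holds for all $t\ge T_0+CK$. The dimension is at most $\ell(2n+2N+5)\le CT$. ∎

### A.3 Consequences

**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with $\rho\eta=c_0(B^{1-\theta}/T)^{1/(1+\theta)}$. This step is admissible for large $T$, because $B^2\le T$.

For the lower bound, put
$$\alpha^*=(B^{1-\vartheta}/T)^{1/(1+\vartheta)},\qquad r^*=\frac1{\alpha^*T}=B^{\vartheta-1}(\alpha^*)^\vartheta.$$
Both numbers are at most $1/B$. We must show that $\mathcal R(T,B)\ge cr^*/\log T$. Let $T'=\lceil T/2\rceil$.

Suppose first that $\alpha_{T'}\ge\alpha^*$. Then $\{1,\dots,T'\}$ splits into $O(\log T)$ intervals, on each of which the step varies by a factor of at most $2$. One of them has length at least $cT/\log T$. Apply Theorem 2 to that interval, and write $\eta$ for its last normalized step. We have $K\le C/\alpha^*=o(T/\log T)$ and $\eta K\le CB$. So $\mathcal S(x_t)^2\ge c\min\{r^*,1/B\}=cr^*$ on at least half of the interval.

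Suppose now that $\alpha_{T'}<\alpha^*$. Let $\mathcal X=\mathbb R$ and $f'(x)=-\min\{\varepsilon,\rho x_+\}$ with $0<\varepsilon\le\sqrt\delta$, so that $\hat v_t=\delta$. The iterates are nondecreasing and depend continuously on $x_1$, and $x_1=0$ is a fixed point. Hence some $x_1\in[0,\varepsilon/\rho]$ gives $x_{T'}=\varepsilon/\rho$.

Every later step has length at most $\varepsilon\alpha^*/\sqrt\delta$. Make $f$ constant to the right of $x^\dagger=2\varepsilon/\rho+\varepsilon\alpha^*T/\sqrt\delta$. This preserves weak convexity and the trajectory. For $T'\le t\le T$, the proximal point is $x_t+\varepsilon/(2\rho)$, so $\mathcal S(x_t)=\varepsilon$. The initial gap is at most $\varepsilon x^\dagger$, which is at most $\Delta$ for $\varepsilon^2=cr^*$. ∎

**Proof of Theorem 3.** Section A.1 uses only (4), measurability, and the parts of Assumption 1 other than the bound on $\|g_t\|_\infty$. The iteration can be continued beyond $T$ with $H_t=H_T$.

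For sharpness, use the construction in the proof of Theorem 2 on the reduced space, without applying Lemma 5. That problem is unconstrained, and its metrics $\operatorname{diag}(h_t)$ are fixed in advance and satisfy (4). ∎

## Appendix B. Relation between the fixed and moving Moreau envelopes

With the parameter $\bar\rho=2\rho/\sqrt\delta$ used in [2], the proximal point there is
$$\hat x^H=\operatorname*{argmin}_y\{\varphi(y)+\rho\|y-x\|_H^2\},\qquad H=H_t.$$
Put $u=x-\hat x$ and $u'=x-\hat x^H$. The squared stationarity measure of [2] equals $4\rho^2\|u'\|_H^2/\sqrt\delta$.

We have $2\rho u\in\partial\varphi(\hat x)$ and $2\rho Hu'\in\partial\varphi(\hat x^H)$. Adding the two weak convexity inequalities gives
$$\langle u-Hu',u-u'\rangle\le\tfrac12\|u-u'\|^2.$$
Write $u-Hu'$ first as $(u-u')-(H-I)u'$, and then as $H(u-u')-(H-I)u$. Since $I\preceq H\preceq\kappa I$, the two forms give
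$$\|u-u'\|\le2(\kappa-1)\min\{\|u\|,\|u'\|\}.$$
So $\|u\|$ and $\|u'\|$ differ by a factor of at most $2\kappa-1$. The squared measure of [2] therefore agrees with $\mathcal S(x)^2/\sqrt\delta$ up to factors depending only on $\kappa$.
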